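\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand\rmS{\mathrm{S}}
\newcommand\rmI{\mathrm{I}}
\newcommand\rmR{\mathrm{R}}
\newcommand\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Existence of Equilibria with Strategic Vaccination and Socialization: a Shooting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the multi-population epidemic mean field game of Liu and Dayan{\i}kl{\i}, in which individuals choose how much to socialize and pay a linear cost to vaccinate. Its equilibria are described by a discontinuous system of forward-backward ordinary differential equations (FBODE). Liu and Dayan{\i}kl{\i} showed that this system has a Carath\'eodory solution when the horizon is short and vaccination costs less than infection. We give a short proof, with an explicit bound on the horizon and without the condition on costs. The proof guesses the initial values and the jump times, integrates all equations forward, and applies Brouwer's theorem once on a box. It works for every horizon if the socialization level is projected onto its admissible range and each group is connected to an initially infected group. An example shows that, without the projection, a restriction such as a short horizon is necessary.
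\end{abstract}

\section{Introduction}
A susceptible person facing an outbreak can see fewer people or get vaccinated. The value of either measure depends on how many others are infected, and hence on what the others decide. Liu and Dayan{\i}kl{\i}~\cite{LD} model this feedback as a mean field game (MFG) with finitely many groups and Susceptible-Infected-Recovered (SIR) dynamics. Since the vaccination cost is linear, an individual vaccinates at full rate when her value function is above a threshold, and not at all otherwise. The resulting FBODE is discontinuous, which makes its solvability the main mathematical question about the model.

The existence theorem \cite[Theorem~2.10]{LD} answers this question for short horizons through two nested fixed points. For prescribed vaccination jump times, a reduced forward-backward system is solved by contraction. Three more lemmas show that its solution is stable in the jump times, that its value function meets the threshold at most once, and that the hitting time is continuous. Brouwer's theorem then selects the jump times. In this paper we replace the reduced system by an ordinary initial value problem and keep only the outer, finite-dimensional fixed point.

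\subsection{Literature Review}
\noindent\textbf{Vaccination Games.}
Laguzet and Turinici~\cite{LT} studied individual vaccination in an SIR model as an MFG. Doncel, Gast and Gaujal~\cite{DGGsir} proved, in a model without socialization decisions, that the equilibrium vaccination rate is maximal up to some time and zero afterwards. This structure was extended to the present model in \cite[Theorem~2.5]{LD}. We take three ideas from~\cite{LD}: being susceptible is cheaper than being infected, the threshold is therefore crossed only downward, and the jump times can serve as variables in Brouwer's theorem. We use none of the results of that paper, and we know of no other proof of its existence theorem.
\vskip2mm

\noindent\textbf{Existence in Finite-State Mean Field Games.}
The usual method fixes a population flow, solves a backward and then a forward equation, and looks for a fixed point in a function space. See~\cite{GMS} for strictly convex costs and~\cite{EHT} for contact-rate control in an epidemic. Without strict convexity, set-valued fixed point theorems in infinite dimensions give mixed or relaxed equilibria~\cite{DGGdiscrete,CF}. To reach the FBODE by that route, one would still have to derive the backward equation and exclude mixing at the threshold. The proof below needs neither relaxed controls nor compactness in a function space.
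\vskip2mm

\noindent\textbf{Shooting and Projection Methods.}
Reducing a boundary value problem to a finite-dimensional topological argument is classical; see, for example,~\cite{Kelley,HL}. The map $x\mapsto\Pi(x+F(x))$, with $\Pi$ the projection onto a convex set, is the standard device for deducing the Hartman--Stampacchia theorem from Brouwer's~\cite{HS,FP}. We adapt these two tools to the discontinuous FBODE.

\subsection{Contributions and Paper Structure}
The simplification comes from three choices. First, we prescribe the jump times only in the population equations. In the value equation, the vaccination terms add up to a Lipschitz function, so that equation can be left as it is. Second, we also prescribe the initial value of the value function. All equations then run forward in time, and no contraction estimate is needed. Third, we update each jump time by the gap between the value function and the threshold at that time. This gap is automatically continuous, so no hitting-time map has to be studied.

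The result is Theorem~\ref{thm:main}. Its first part is the existence theorem of~\cite{LD}, with an explicit short-time condition and no condition relating the costs of vaccination and infection. Its second part covers every horizon, for the system with projected socialization level and under the connectivity assumption of~\cite{LD}.

Section~\ref{sec:model} recalls the model and proves the theorem. Section~\ref{sec:examples} gives two examples, which the proof does not use, and Section~\ref{sec:conclusion} concludes. Two routine lemmas on initial value problems are proved in the Appendix.

\section{Mean Field Game Model and Existence of Equilibria}
\label{sec:model}
\subsection{Preliminaries}
Fix $T>0$. Let $E=\{\rmS,\rmI,\rmR\}$, let $\Delta_E$ be the set of probability vectors on $E$, and let $[K]=\{1,\dots,K\}$. We write $x^+=\max\{x,0\}$ and $\Pi_{[b,c]}(x)=\min\{c,\max\{b,x\}\}$. A \emph{Carath\'eodory solution} is an absolutely continuous function that satisfies the boundary conditions and, almost everywhere, the differential equations. The outside results we use are the Picard--Lindel\"of theorem, Gr\"onwall's inequality and Brouwer's theorem: a continuous map of a compact box in $\mathbb R^n$ into itself has a fixed point.

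\subsection{Model and Equilibrium Notions}
Group $k\in[K]$ has mass $m^k>0$, with $\sum_k m^k=1$, and initial distribution $\pi_0^k\in\Delta_E$. The connection strengths are $w(k,l)\in[0,1]$. The constants $\beta^k,\kappa^k,\gamma^k,c_\lambda^k,c_\nu^k,c_\rmI^k$ are positive, and the guidelines $\lambda^{k,e}:[0,T]\to(0,1]$ are continuous.

An admissible control consists of continuous socialization levels $\alpha_t(e)\in[0,1]$ and a c\`adl\`ag vaccination rate $\nu_t\in[0,1]$ that is continuous at $T$. Given an aggregate $Z^k$, an agent of group $k$ moves from $\rmS$ to $\rmI$ at rate $\beta^k\alpha_t(\rmS)Z_t^k$, from $\rmS$ to $\rmR$ at rate $\kappa^k\nu_t$, and from $\rmI$ to $\rmR$ at rate $\gamma^k$. Her cost $J^k$ is the expected integral over $[0,T]$ of the running cost
\begin{gather*}
f_t^k(\rmS)=c_\lambda^k(\lambda_t^{k,\rmS}-\alpha_t(\rmS))^2+c_\nu^k\nu_t,\\
f_t^k(\rmI)=(\lambda_t^{k,\rmI}-\alpha_t(\rmI))^2+c_\rmI^k,\qquad
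f_t^k(\rmR)=(\lambda_t^{k,\rmR}-\alpha_t(\rmR))^2 .
\end{gather*}
Admissible controls $(\alpha^k,\nu^k)_{k\in[K]}$ with state distributions $(p^k)_{k\in[K]}$ form a \emph{mean field Nash equilibrium} (MFNE) if each $(\alpha^k,\nu^k)$ minimizes $J^k$ given $Z_t^k=\sum_l w(k,l)\alpha_t^l(\rmI)p_t^l(\rmI)m^l$.

The FBODE of \cite[Theorem~2.2]{LD} consists, for $k\in[K]$, of the population equations
\begin{equation}\label{eq:p}
\begin{aligned}
\dot p_t^k(\rmS)&=-\beta^k\hat\alpha_t^kZ_t^kp_t^k(\rmS)-\kappa^k\hat\nu_t^kp_t^k(\rmS),\\
\dot p_t^k(\rmI)&=\beta^k\hat\alpha_t^kZ_t^kp_t^k(\rmS)-\gamma^kp_t^k(\rmI),\\
\dot p_t^k(\rmR)&=\gamma^kp_t^k(\rmI)+\kappa^k\hat\nu_t^kp_t^k(\rmS),\qquad p_0^k=\pi_0^k,
\end{aligned}
\end{equation}
and the value equations
\begin{equation}\label{eq:u}
\begin{aligned}
\dot u_t^k(\rmS)&=\beta^k\hat\alpha_t^kZ_t^k\big(u_t^k(\rmS)-u_t^k(\rmI)\big)+\kappa^k\hat\nu_t^k\big(u_t^k(\rmS)-u_t^k(\rmR)\big)\\
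&\qquad-c_\lambda^k(\lambda_t^{k,\rmS}-\hat\alpha_t^k)^2-c_\nu^k\hat\nu_t^k,\\
\dot u_t^k(\rmI)&=\gamma^k\big(u_t^k(\rmI)-u_t^k(\rmR)\big)-c_\rmI^k,\qquad
\dot u_t^k(\rmR)=0,\qquad u_T^k=0,
\end{aligned}
\end{equation}
where
\[
Z_t^k=\sum_{l\in[K]}w(k,l)\lambda_t^{l,\rmI}p_t^l(\rmI)m^l,\qquad
\hat\nu_t^k=\one\{\kappa^ku_t^k(\rmS)>c_\nu^k\}.
\]
Infected and recovered agents follow their guidelines. The socialization level $\hat\alpha_t^k$ of susceptible agents is obtained from the first-order expression
\[
A_t^k:=\lambda_t^{k,\rmS}+\frac{\beta^kZ_t^k\big(u_t^k(\rmS)-u_t^k(\rmI)\big)}{2c_\lambda^k}.
\]

\begin{define}
The system \eqref{eq:p}--\eqref{eq:u} is called the \emph{original FBODE} when $\hat\alpha_t^k=A_t^k$, and the \emph{projected FBODE} when $\hat\alpha_t^k=\Pi_{[0,1]}(A_t^k)$.
\end{define}

The original FBODE is the system displayed in~\cite{LD}. The proofs there treat $A_t^k$ as the minimizer of the Hamiltonian over $[0,1]$. This is correct exactly when $A_t^k\in[0,1]$, in which case the two systems agree. We construct solutions of the projected system and check that $A_t^k\in[0,1]$ on short horizons. For long horizons we use \cite[Assumption~2.3]{LD}, which reads as follows.

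\begin{assumption}[Connectivity]\label{assu}
For every $k\in[K]$ there is $l\in[K]$ with $w(k,l)>0$ and $\pi_0^l(\rmI)>0$.
\end{assumption}

\subsection{Main Theoretical Results}
In this subsection $\hat\alpha=\Pi_{[0,1]}(A)$, and we omit the index $k$ when only one group is involved. We first reduce~\eqref{eq:u} to one Lipschitz equation per group. The last two equations give $u_t(\rmR)=0$ and
\[
u_t(\rmI)=y_t:=\frac{c_\rmI}{\gamma}\big(1-e^{-\gamma(T-t)}\big),\qquad\text{so}\quad \dot y<0,\quad y_T=0,\quad 0\le y\le c_\rmI T.
\]
Define
\[
h_t(x):=\min_{\alpha\in[0,1]}\big\{c_\lambda(\lambda_t^\rmS-\alpha)^2+\alpha x\big\},\qquad x\in\mathbb R.
\]
This function is continuous in $(t,x)$ and $1$-Lipschitz in $x$, and
\begin{equation}\label{eq:h}
h_t(x)\le\lambda_t^\rmS x,\qquad h_t(0)=0,\qquad h_t(x)>0\ \text{ for }x>0.
\end{equation}
The first inequality follows by taking $\alpha=\lambda_t^\rmS$. The last holds because, for $x>0$, the two terms are nonnegative and cannot vanish together.

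Write $v_t=u_t(\rmS)$. For $x=\beta Z_t(y_t-v_t)$, the minimum is attained at $\hat\alpha_t$. The first equation of~\eqref{eq:u} therefore becomes
\begin{equation}\label{eq:v}
\dot v_t=\phi_t^+-h_t\big(\beta Z_t(y_t-v_t)\big),\qquad\text{where }\ \phi_t:=\kappa v_t-c_\nu,
\end{equation}
and $\hat\nu_t=\one\{\phi_t>0\}$. The next lemma contains all that we need to know about this equation.

\begin{lemma}[Sign properties]\label{lem:sign}
Let $Z\ge0$ be continuous and let $v$ solve~\eqref{eq:v} on $[0,T]$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $v_s<0$ for some $s$, then $v_T<0$.
\item If $v_s\ge y_s$ for some $s<T$, then $v_T>0$.
\item Suppose that $v_T=0$, and that $Z>0$ on $(0,T]$ or $Z\equiv0$. If $\phi_s\ge0$, then $\phi_t>0$ for all $t<s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Wherever $v<0$, we have $\phi^+=0$ and $y-v>0$, so $\dot v\le0$ by~\eqref{eq:h}. Hence $v$ cannot return to zero after time $s$.

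(b) By $\dot y<0$ and~\eqref{eq:h}, we have $\frac{d}{dt}(v-y)>\beta\lambda^\rmS Z\,(v-y)$. Thus $(v_t-y_t)\exp(-\int_0^t\beta\lambda_r^\rmS Z_r\,dr)$ is strictly increasing, and $v_T>y_T=0$.

(c) If $Z\equiv0$, then $\dot v\ge0$, so $v\le0$ and $\phi<0$ throughout. Otherwise, (b) gives $Z(y-v)>0$ on $(0,T)$, and so $\dot\phi<\kappa\phi^+=\kappa\hat\nu\phi$ there. The absolutely continuous function $\phi_t\exp(-\kappa\int_0^t\hat\nu_r\,dr)$ is then strictly decreasing.
\end{proof}

We now guess the initial values $a=(a^k)_k$ and the jump times $\tau=(\tau^k)_k$ in the box
\[
B:=\Big(\prod_{k\in[K]}[-1,y_0^k]\Big)\times[0,T]^K.
\]
For $(a,\tau)\in B$, the \emph{shooting system} is the following initial value problem for $(p^k,v^k)_{k\in[K]}$:
\begin{itemize}[nosep]
\item equations~\eqref{eq:p}, with $\hat\nu_t^k$ replaced by $\one\{t<\tau^k\}$;
\item equation~\eqref{eq:v}, unchanged, with $v_0^k=a^k$.
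\end{itemize}
Here $Z$ and $\hat\alpha$ are the same functions of $(t,p,v)$ as before. The right-hand side is now continuous in the unknowns, so the standard theory applies.

\begin{lemma}[Well-posedness of the shooting system]\label{lem:ivp}
For each $(a,\tau)\in B$, the shooting system has a unique solution on $[0,T]$. It satisfies $p_t^k\in\Delta_E$ and $Z_t^k\in[0,1]$, and $e^{\gamma^kt}p_t^k(\rmI)$ is nondecreasing in $t$. The map $(a,\tau,t)\mapsto v_t$ is continuous.
\end{lemma}

In particular, Assumption~\ref{assu} gives $Z^k>0$ for every $k$. The last lemma serves only to dispense with that assumption on short horizons. Both proofs are in the Appendix.

\begin{lemma}[Positivity without connectivity]\label{lem:Z}
If a solution of the shooting system has $\hat\alpha_t^k>0$ for all $k$ and $t$, then each $Z^k$ is either positive on $(0,T]$ or identically zero.
\end{lemma}

\begin{theorem}[Existence for the FBODE]\label{thm:main}
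\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Suppose that
\begin{equation}\label{eq:short}
\beta^kc_\rmI^k\,T<2c_\lambda^k\min_{t\in[0,T]}\lambda_t^{k,\rmS}\qquad\text{for all }k\in[K].
\end{equation}
Then the original FBODE has a Carath\'eodory solution, which also solves the projected FBODE.
\item Under Assumption~\ref{assu}, the projected FBODE has a Carath\'eodory solution for every $T>0$.
\end{enumerate}
In both cases the solution obtained satisfies $p_t^k\in\Delta_E$, $0\le u_t^k(\rmS)\le u_t^k(\rmI)$, and $\hat\nu_t^k=\one\{t<\tau^k\}$ for some $\tau^k\in[0,T)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ivp}, the formulas
\[
a^k\longmapsto\Pi_{[-1,y_0^k]}\big(a^k-v_T^k\big),\qquad
\tau^k\longmapsto\Pi_{[0,T]}\big(\tau^k+\phi_{\tau^k}^k\big),\qquad k\in[K],
\]
define a continuous map of $B$ into itself. Brouwer's theorem gives a fixed point $(a,\tau)$. Let $(p,v)$ be the corresponding solution of the shooting system. Note that if $x=\Pi_{[b,c]}(x+r)$, then $r<0$ forces $x=b$ and $r>0$ forces $x=c$.

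\medskip\noindent\textbf{Step 1: Terminal condition.}
Fix a group. If $v_T>0$, then $v_0=a=-1$, which contradicts Lemma~\ref{lem:sign}(a). If $v_T<0$, then $v_0=a=y_0$, which contradicts Lemma~\ref{lem:sign}(b). Hence $v_T=0$, and the same two statements give $0\le v\le y$.

\medskip\noindent\textbf{Step 2: Socialization level and aggregate.}
In case~(i), we have $0\le\beta Z(y-v)\le\beta c_\rmI T$, so~\eqref{eq:short} gives $0<A\le\lambda^\rmS\le1$. Thus $\hat\alpha=A>0$ in every group, and Lemma~\ref{lem:Z} applies. In case~(ii), we have already seen that $Z>0$. In both cases the hypotheses of Lemma~\ref{lem:sign}(c) hold.

\medskip\noindent\textbf{Step 3: Vaccination rate.}
If $\phi_\tau>0$, then $\tau=T$, which is impossible since $\phi_T=-c_\nu<0$. So either $\phi_\tau=0$, or $\phi_\tau<0$ and $\tau=0$. In both situations $\tau<T$, and Lemma~\ref{lem:sign}(c) gives $\phi_t>0$ for $t<\tau$ and $\phi_t<0$ for $t>\tau$. Therefore
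\[
\one\{t<\tau\}=\one\{\phi_t>0\}=\hat\nu_t\qquad\text{for all }t\in[0,T].
\]
It follows that $p$ and $(u(\rmS),u(\rmI),u(\rmR))=(v,y,0)$ solve the projected FBODE. In case~(i) we have $\hat\alpha=A$, so they solve the original FBODE as well.
\end{proof}

Condition~\eqref{eq:short} holds for all sufficiently small $T$. Part~(i) thus gives \cite[Theorem~2.10]{LD}, without its hypothesis $c_\nu^k<c_\rmI^k$. Indeed, \eqref{eq:short} does not involve the vaccination parameters at all.

\begin{remark}[Other horizons for the original FBODE]
Under Assumption~\ref{assu}, part~(ii) solves the original FBODE on any horizon on which the first-order expression is admissible, as it is taken to be in~\cite{LD}. More precisely, suppose that for every continuous flow $p$ in $\Delta_E^K$, equations~\eqref{eq:u} with $\hat\alpha=A$ have a solution with $A\in[0,1]$. Apply this to the flow from part~(ii). The resulting $u(\rmS)$ solves the Lipschitz equation~\eqref{eq:v} with terminal value zero, so it equals $v$.
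\end{remark}

\begin{remark}[The solutions are equilibria]
The controls in Theorem~\ref{thm:main} are admissible, and they form an MFNE. To see this, fix a group and keep $Z$ fixed. Take any admissible control, with rate matrix $Q_t$, running cost $f_t$ and state distribution $q_t$. By~\eqref{eq:u}, \eqref{eq:v} and the definition of $h$, we have $\dot u_t+Q_tu_t+f_t\ge0$ componentwise. Hence $\frac{d}{dt}(q_t\cdot u_t)\ge-q_t\cdot f_t$, and integration gives $J\ge\pi_0\cdot u_0$. Equality holds for the controls of the theorem, whose state distribution is $p$.
\end{remark}

\section{Examples Beyond the Short-Time Condition}
\label{sec:examples}
\subsection{Calibrated Parameters}
The baseline experiments in \cite[Section~4]{LD} have all guidelines equal to $0.9$ and all $w(k,l)>0$, with
\[
\beta^k\le0.4,\quad \gamma^k=1/7,\quad c_\lambda^k=1,\quad c_\rmI^k\le1.05,\quad \pi_0^k(\rmI)=0.01 .
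\]
For such parameters the original FBODE is solvable on every horizon, including the $80$ days simulated there. Take the solution from Theorem~\ref{thm:main}(ii). If there were a first time at which some $p^k(\rmI)$ reached $0.6$, then at that time $Z^k\le0.54$, $p^k(\rmS)\le0.4$ and $\hat\alpha^k\le0.9$. This would give
\[
\dot p^k(\rmI)\le0.4\cdot0.9\cdot0.54\cdot0.4-0.6/7<0,
\]
which is impossible. So $Z^k\le0.54$ throughout. Since $y^k\le7.35$, we obtain $0.9\ge A^k\ge0.9-0.4\cdot0.54\cdot7.35/2>0.1$, and the projection is inactive.

\subsection{Nonexistence Without the Projection}
Let $K=1$, $T=1$, $\pi_0(\rmI)=1$ and $c_\rmI=600$, and set all other constants and the guidelines equal to $1$. Assumption~\ref{assu} holds and $c_\nu<c_\rmI$, but the original FBODE has no solution. Indeed, a solution would have $p(\rmS)\equiv0$ and $Z_t=e^{-t}$. Put $g=u(\rmI)-u(\rmS)$ and $x=Zg$. Using $x^2/8-x\ge-2$, we get from~\eqref{eq:u}
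\[
-\dot g_t=600e^{t-1}+\phi_t^+-x_t+\frac{x_t^2}{4}
\ \ge\ \frac{600}{e}-2+\frac{g_t^2}{8e^2}\ \ge\ 196+\frac{g_t^2}{64}.
\]
Hence $-\frac{d}{dt}\arctan(g_t/112)\ge7/4$. Since $g_1=0$, this gives $\arctan(g_0/112)\ge7/4>\pi/2$, a contradiction. The projection in Theorem~\ref{thm:main}(ii) therefore cannot be removed in general.

\section{Conclusion}
\label{sec:conclusion}
Existence in this vaccination and socialization game reduces to three sign properties of a scalar equation and one application of Brouwer's theorem in dimension $2K$. The argument solves the original FBODE under the explicit condition~\eqref{eq:short}, and the projected FBODE on every horizon under Assumption~\ref{assu}. It does not address uniqueness. Nor does it cover the population-awareness model of \cite[Section~3]{LD}, where the comparison in Lemma~\ref{lem:sign}(b) would have to be revisited.

\appendix
\section*{Appendix}
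\subsection*{Proof of Lemma~\ref{lem:ivp}}
The right-hand side is piecewise continuous in $t$, and locally Lipschitz in $(p,v)$ uniformly in $(t,\tau)$. So local solutions exist and are unique. The same is true if $Z^k$ is replaced by $(Z^k)^+$. Along a solution of the modified system, each $p^k$ solves a Kolmogorov equation with nonnegative rates, and so stays in $\Delta_E$. Hence $Z^k\in[0,1]$, and the replacement has no effect. The second equation of~\eqref{eq:p} now shows that $e^{\gamma^kt}p_t^k(\rmI)$ is nondecreasing.

By~\eqref{eq:v}, $|\dot v|\le\kappa|v|+\beta(y_0+|v|)$ in each group. The solutions therefore exist on $[0,T]$ and stay in one ball, independent of $(a,\tau)\in B$. On this ball the right-hand side is bounded and Lipschitz. The right-hand sides for $\tau$ and $\tilde\tau$ agree outside a set of times of length at most $\sum_k|\tau^k-\tilde\tau^k|$. Gr\"onwall's inequality thus gives a constant $C$ with
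\[
\sup_{t\in[0,T]}|(p_t,v_t)-(\tilde p_t,\tilde v_t)|\le C\big(|a-\tilde a|+|\tau-\tilde\tau|\big).
\]
As each $v$ is continuous in $t$, joint continuity follows.\qed

\subsection*{Proof of Lemma~\ref{lem:Z}}
Let $N$ be the set of groups $k$ such that $p_t^k(\rmI)=0$ for some $t>0$. It suffices to show that $p^k(\rmI)\equiv0$ for all $k\in N$.

By the monotonicity in Lemma~\ref{lem:ivp}, these functions vanish on a common interval $[0,\varepsilon]$ with $\varepsilon>0$. There, \eqref{eq:p} and $\hat\alpha^k>0$ give $Z_t^kp_t^k(\rmS)=0$ for $k\in N$. Since $p_t^k(\rmS)$ is a positive multiple of $\pi_0^k(\rmS)$ at every time, we obtain
\[
\pi_0^k(\rmS)\,w(k,l)=0\qquad\text{for all }k\in N,\ l\notin N.
\]
So the terms with $l\notin N$ drop out of the equation for $p^k(\rmI)$, $k\in N$, on all of $[0,T]$. Regarding $\hat\alpha^k$ and $p^k(\rmS)$ as given coefficients, we see that $(p^k(\rmI))_{k\in N}$ solves a homogeneous linear system with zero initial data. Hence it vanishes identically.\qed

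\end{document}
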